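# False Locks and Stability Radii for Dual Quaternion Tracking Control with Unequal Axis Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual quaternion controller of Zinage, Arjun Ram, Akella and Bakolas tracks every bounded reference for all positive scalar gains. For a non-planar body, this guarantee is shown to fail once the proportional torque gains of the three axes differ by any amount. Suppose also that the principal moments are distinct, and that the proportional torque and force gains are non-scalar symmetric positive definite matrices. Then one smooth bounded reference locks the body arbitrarily near any prescribed pose error, up to the sign of the position. This happens for every damping gain, with probability arbitrarily close to one under any given density of initial states. The loss of stability is quantified for all non-planar bodies. If the gain eigenvalues lie in a fixed positive range, both gains have eigenvalue spread of order $\mu$, and the reference angular speed is at most $\delta$, then the radius of guaranteed convergence has exact order $1/(1+\mu\delta)$. For triaxial bodies and large damping, an attitude law with attitude-dependent positive definite gain tracks all bounded references exactly when its work form is Frobenius integrable. For the Apollo spacecraft, a 10% error in one gain admits a permanent $90^\circ$ error under a reference slower than $0.23$ rad/s.

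## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $q=(\bar q,q_4)$, $R$ | Attitude error in $S^3$, and its rotation matrix from the body frame B to the desired frame D |
| $r$, $v$ | Position error in D, and its time derivative |
| $\omega$ | Angular velocity error in B |
| $x=(q,r)$, $z=(x,\omega,v)$ | Pose error in $M=S^3\times\mathbb R^3$, and error state |
| $\Omega$ | Reference angular velocity in D |
| $m$, $J$, $J_i$ | Mass, $3\times3$ inertia matrix, principal moments |
| $K_q$, $K_r$, $k_d$ | Proportional torque gain, proportional force gain, damping gain |
| $[a]$ | Matrix of the map $b\mapsto a\times b$ |
| $e_i$, $E_i$ | Coordinate vectors, and the projections $e_ie_i^\top$ |

## II. Introduction

Rendezvous and docking require a spacecraft to follow the position and attitude of a moving frame. A standard solution adds a feedforward term to proportional-derivative feedback. Such PD+ controllers are attractive because they converge whatever the gains and whatever the bounded reference. Their gains, however, are rarely the same on all three axes in an implementation. It is therefore natural to ask whether the guarantee extends to gain matrices.

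Wen and Kreutz-Delgado [2] analyzed quaternion tracking with a scalar proportional gain, and Filipe and Tsiotras [3] treated the full pose with dual quaternions. Arjun Ram and Akella [4] obtained exponential attitude tracking without gain conditions. Zinage et al. [1] normalized the proportional term of [3] and stated semi-global exponential stability for all positive scalar gains. Their estimate must exclude the antipodal equilibrium, as the topological obstruction of [5] requires, but that equilibrium still represents the correct physical pose.

The available results for matrix gains are sufficient conditions. Wie, Weiss and Arapostathis [6] prove regulation for gains matched to the inertia. Bullo and Murray [7] prove tracking when the proportional term is a gradient. The dual quaternion design of [8] assumes equal translational gains, and Lopez and Slotine [9] obtain axis-wise gains through a different controller structure. The PD+ feedforward also leaves a reference-dependent gyroscopic term in the error dynamics. This term does no work, and its cancellation has been regarded as a technical convenience [10].

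In this work we show that the same term can steer the error almost anywhere once the axis gains differ. We keep the controller of [1] and change only its proportional term. Bodies are assumed non-planar throughout.

1. For a triaxial body and non-scalar torque and force gains, a bounded reference traps all but an arbitrarily small fraction of the initial states near any prescribed pose error, up to the sign of $r$ (Theorem 1).
2. We bound the radius of guaranteed convergence from both sides. The bounds agree up to constants when the spread of the force gain is at most a constant multiple of that of the torque gain (Theorem 2).
3. For a triaxial body with large damping, we characterize the attitude-dependent positive definite gains that track every bounded reference (Theorem 3).

To our knowledge these results are new. They concern the feedforward of [1, 3], and do not apply to controllers that cancel the gyroscopic term. Theorem 1 gives no explicit bound on the speed of its reference. The periodic errors behind Theorem 2 come with speed bounds, but are not claimed to be attracting.

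The link between integrating factors and inaccessible states is due to Carathéodory [11]. Loops of everywhere positive work also appear in economics as Ville cycles [12]. Our tools are Lie saturation [13] and controllability on groups of diffeomorphisms [14, 15]. The closest method is that of Agrachev and Kazandjian [16], who average a divergence-free drift over fast translations of a torus. Here the drift is dissipative, and the input can only rotate velocities.

Section III derives the error dynamics. Section IV constructs the false locks, and Section V estimates the stability radius. Section VI gives the characterization, Section VII an explicit example, and Section VIII concludes.

## III. Preliminaries

### A. Quaternions and inertia

The pose error is the unit dual quaternion $\hat q=q+\frac{\epsilon}{2}rq$, where $\epsilon^2=0$. As in [1], put

$$N=1+\|\hat q-\mathbf 1\|^2=3-2q_4+\tfrac14|r|^2,\qquad \|z\|^2=N-1+|\omega|^2+|v|^2 .$$

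The kinematics $\dot q=\frac12q\omega$ give

$$\dot{\bar q}=\tfrac12(q_4\omega+\bar q\times\omega),\qquad \dot q_4=-\tfrac12\bar q\cdot\omega,\qquad \omega=2(q_4\dot{\bar q}-\dot q_4\bar q-\bar q\times\dot{\bar q}).\tag{1}$$

The body is *non-planar* if $H=(\operatorname{tr}J)I-2J$ is positive definite, which we always assume. It is *triaxial* if the $J_i$ are distinct.

### B. Tracking error dynamics

Let $k_d>0$, and let $K_q$ and $K_r$ be symmetric positive definite. The dual force is

$$\hat f^{\mathrm B}=R^\top(f-k_dv)+\epsilon(p-k_d\omega)+\hat f_{\rm ff},\qquad p=-\frac{K_q\bar q}{N},\qquad f=-\frac{RK_rR^\top r}{2N},\tag{2}$$

where $\hat f_{\rm ff}$ is the feedforward of [1, 3]. For $K_q=K_r=k_pI$, these are exactly the force and torque applied in [1].

Write the reference dual velocity in B as $\omega_D+\epsilon v_D$, so that $\omega_D=R^\top\Omega$, and put $v_B=R^\top v$. The error equations of [1, 3] become

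$$J\dot\omega=p-k_d\omega-(\omega+\omega_D)\times J(\omega+\omega_D)+\omega_D\times J\omega_D-J(\omega_D\times\omega),$$

$$m\dot v_B=R^\top f-k_dv_B-m\big[(\omega+\omega_D)\times(v_B+v_D)-\omega_D\times v_D+\omega_D\times v_B+v_D\times\omega\big].$$

The terms in $v_D$ cancel. The identity $[a]J+J[a]-[Ja]=[Ha]$ then gives

$$\begin{aligned}\dot q&=\tfrac12q\omega, & J\dot\omega&=p-k_d\omega-\omega\times J\omega-(HR^\top\Omega)\times\omega,\\ \dot r&=v, & m\dot v&=f-k_dv-2m\,\Omega\times v.\end{aligned}\tag{3}$$

A *reference* is thus a continuous function $\Omega(t)$, and the origin of D may be kept at rest. Solutions exist for all positive times, because $p$ and $f$ are bounded and the cross products do no work.

We recall the behavior for $K_q=K_r=k_pI$. The function $V_0=k_p\ln N+\frac12\omega\cdot J\omega+\frac m2|v|^2$ of [1] satisfies $\dot V_0=-k_d(|\omega|^2+|v|^2)$. For bounded $\Omega$, Barbalat's lemma gives $\omega,v\to0$. Integrating (3) over $[t,t+1]$ then gives $p,f\to0$. Hence every solution converges to the correct physical pose $\hat q=\pm\mathbf 1$.

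## IV. Reference Design and Instability Analysis

In this section we regard $\Omega$ as the input of (3), and we assume that the body is triaxial. Lemmas 1–3 hold for arbitrary smooth functions $p(x)$ and $f(x)$. Limits and closures refer to $C^1$ convergence on compact sets.

### A. Reference design

Use principal body axes, and put $y=J^{1/2}\omega$ and $\xi=(y,v)$. A *region* is a set

$$\mathcal O=O\times\{|y|<b_0,\ |v|<b_0\},$$

with $O\subset M$ open and $0<b_0\le\infty$. A *pulse* is a smooth reference on an interval $[0,T]$ that vanishes near both ends. Its transition map is $z(0)\mapsto z(T)$.

**Definition 1.** A smooth map $\Psi$ from an open subset of $\mathcal O$ into $\mathcal O$ is *attainable in* $\mathcal O$ if, on each compact subset $\mathcal K$ of its domain, it is a limit of transition maps of pulses whose solutions from $\mathcal K$ stay in $\mathcal O$. A pose map $\psi$ is attainable if $(x,\xi)\mapsto(\psi(x),0)$ is. A vector field $X$ on $\mathcal O$ or on $O$ is *available* if its local flow $e^{tX}$ is attainable for all $t>0$. It is *reversible* if both $X$ and $-X$ are available.

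Pulses can be concatenated. Both classes of attainable maps are therefore closed under composition and limits. The next lemma is the usual saturation argument [13], and applies to either class.

**Lemma 1.** *Let $\psi_h$ be attainable for small $h>0$ and jointly smooth up to $h=0$, with $\psi_h=\mathrm{id}+h^kX+O(h^{k+1})$. Then $X$ is available. The available fields form a closed convex cone, and the reversible fields form a closed Lie algebra.*

*Proof.* The map $\psi_h$ and its derivative form a one-step scheme for $X$ and its variational equation. The step is $h^k$ and the local error is $O(h^{k+1})$. Thus $\psi_h^n\to e^{tX}$ when $nh^k=t$ and $n\to\infty$. Apply this to $e^{hX}e^{hY}$ for sums, and to the commutator of two flows for brackets. Closedness follows from continuous dependence of flows on vector fields. ∎

For a smooth function $a(q)\in\mathbb R^3$ and a constant $b\in\mathbb R^3$, let $G_{a,b}$ be the field

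$$\dot x=0,\qquad \dot y=a(q)\times y,\qquad \dot v=b\times v .$$

Let $\mathfrak L$ be the set of pairs $(a,b)$ for which $G_{a,b}$ is reversible. By Lemma 1, it is a closed Lie algebra under the pointwise cross product.

Call an open set $\mathcal U\subset S^3$ *small* if the map $q\mapsto(RE_iR^\top)_{i=1}^3$ embeds it, and each column of $R$ has an entry with no zero on it. This map is an immersion, since a skew matrix commuting with all the $E_i$ vanishes. Every point therefore has a small neighborhood.

**Lemma 2.** *In every region, $\mathfrak L$ contains $(\Lambda R^\top\gamma,b)$ for all diagonal $\Lambda$ and all $\gamma,b\in\mathbb R^3$. If $O\subset\mathcal U\times\mathbb R^3$ with $\mathcal U$ small, it contains $(a,0)$ for all $a\in C^\infty(\mathcal U,\mathbb R^3)$.*

*Proof.* For symmetric invertible $S$ we have $S[a]S=(\det S)[S^{-1}a]$. Hence (3) reads

$$\dot z=F(z)-G_{AR^\top\Omega,\,2\Omega}(z),\qquad A=\operatorname{diag}(A_i),\qquad A_i=\frac{J_j+J_l-J_i}{\sqrt{J_jJ_l}},$$

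where $F$ is the field for $\Omega=0$ and $\{i,j,l\}=\{1,2,3\}$. The numbers $A_i/2$ are the cosines of the angles of the acute triangle with sides $\sqrt{J_i}$. They are positive and distinct.

Take a pulse parallel to $\gamma$ with integral $-\gamma$, and compress its duration to zero. After rescaling time, the contribution of $F$ vanishes in the limit. Thus $(AR^\top\gamma,2\gamma)\in\mathfrak L$.

Let $\mathcal D$ be the space of pairs $(\Lambda,\lambda)$, with $\Lambda$ diagonal, such that $(\Lambda R^\top\gamma,\lambda\gamma)\in\mathfrak L$ for all $\gamma$. Diagonal matrices satisfy

$$\Lambda a\times\Lambda'b+\Lambda'a\times\Lambda b=(\Lambda*\Lambda')(a\times b),\qquad(\Lambda*\Lambda')_i=\Lambda_j\Lambda'_l+\Lambda_l\Lambda'_j .$$

So $\mathcal D$ is closed under the product $(\Lambda*\Lambda',2\lambda\lambda')$. It contains $(A,2)$, and

$$A*A=2(\det A)A^{-1},\qquad A*(A*A)=2(\operatorname{tr}A^2)A-2A^3 .$$

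By the Vandermonde determinant, $A^{-1},A,A^3$ span the diagonal matrices. Hence $(E_i,\lambda_i)\in\mathcal D$ for some numbers $\lambda_i$. If some $\lambda_i\ne0$, the square of this element is $(0,2\lambda_i^2)$. Otherwise $(A,2)-\sum A_i(E_i,0)=(0,2)$. In both cases $(0,1)\in\mathcal D$, which proves the first claim.

For the second claim, let $\mathcal P_i=\{\phi:(\phi e_i,0)\in\mathfrak L\}$. This space contains the entries of the $i$th column of $R$, and $\mathcal P_i\mathcal P_j\subset\mathcal P_l$. Applying the inclusion twice shows that $\mathcal P_i$ is invariant under multiplication by the entries of $RE_jR^\top$ and $RE_lR^\top$. These entries embed $\mathcal U$, because $\sum_i RE_iR^\top=I$. By the Weierstrass theorem, polynomials in them are dense in $C^\infty(\mathcal U)$. Since $\mathcal P_i$ is closed and contains a function without zeros, it contains $C^\infty(\mathcal U)$. ∎

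We next convert rotations of the velocities into motions of the pose. Fields on $O$ are written as pairs $(\omega,\dot r)$.

**Lemma 3.** *In every region, the pose fields $(p,0)$ and $(0,f)$ are available, and $(0,b\times f)$ is reversible for constant $b$. If $O\subset\mathcal U\times\mathbb R^3$ with $\mathcal U$ small, then $(\beta\times p,0)$ is reversible for all $\beta\in C^\infty(\mathcal U,\mathbb R^3)$.*

*Proof.* Let $\Gamma$ be the group of matrix functions generated by $\exp\operatorname{diag}([a],[b])$ with $(a,b)\in\mathfrak L$. For $Q\in\Gamma$, the map $(x,\xi)\mapsto(x,Q\xi)$ and its inverse are attainable. The pullback $F_Q$ of $F$ by this map is therefore available.

*Step 1: stopping the motion.* By Lemma 2, $\Gamma$ contains $\operatorname{diag}(R^\top P_1R,P_2)$ for all $P_1,P_2\in SO(3)$. In the variables $(Ry,v)$ these act as constant rotations. In the same variables, the pose component of $F$ is linear, and the velocity component is a polynomial of degree at most two.

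Average $F_Q$ over $P_1$ and $P_2$ with Haar measure. The average is available by Lemma 1. Its pose component vanishes. Its constant and quadratic terms vanish too, since an $SO(3)$-equivariant map of $\mathbb R^3$ is odd. What remains is

$$\dot x=0,\qquad \dot y=-\tfrac13k_d\operatorname{tr}(J^{-1})\,y,\qquad \dot v=-k_dv/m .$$

Letting time tend to infinity shows that $\pi(x,\xi)=(x,0)$ is attainable.

*Step 2: short motions from rest.* Let $\mathcal C$ consist of the finite sums $S=\sum t_iQ_i$ with $t_i\ge0$ and $Q_i\in\Gamma$. Summing $\operatorname{diag}(R^\top PR,P)$ over the three diagonal half-turns $P$ gives $-I$. Thus $\mathcal C$ is a real algebra.

Put $B=\operatorname{diag}(J^{-1/2},I)$ and $\Phi=(J^{-1/2}p,f/m)$. The available field $F_S=\sum t_iF_{Q_i}$ has pose velocity $BS\xi$, and $\dot\xi=S^\top\Phi+O(|\xi|)$. Starting from rest, its flow for time $h$ displaces the pose by

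$$\tfrac12h^2BSS^\top\Phi+O(h^3).$$

Following $F_I$, $F_S$ and $F_{-I-S}$ in turn, each for time $h$, displaces it by

$$h^2B\big[\tfrac12I+S+\tfrac12SS^\top-\tfrac12(I+S)(I+S)^\top\big]\Phi+O(h^3)=\tfrac12h^2B(S-S^\top)\Phi+O(h^3).$$

Apply $\pi$ before and after these motions. Lemma 1 shows that $BSS^\top\Phi$ is available and $B(S-S^\top)\Phi$ is reversible, for every $S$ in the closure $\overline{\mathcal C}$.

*Step 3: choice of $S$.* Difference quotients of exponentials give $\operatorname{diag}([a],[b])\in\overline{\mathcal C}$ for $(a,b)\in\mathfrak L$. These matrices yield the stated reversible fields, with $\beta$ a constant multiple of $J^{1/2}a$.

Next, $(R_{ji}e_i,0)\in\mathfrak L$ and $\sum_j[R_{ji}e_i]^2=E_i-I$. So $\overline{\mathcal C}$ contains $\operatorname{diag}(\Lambda,0)$ for every diagonal $\Lambda$. The choices $S=\operatorname{diag}(J^{1/2},0)$ and $S=\operatorname{diag}(0,I)$ give $(p,0)$ and $(0,f/m)$. ∎

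### B. The effect of unequal gains

We now return to the feedback (2). An *attitude field* is a field $(\omega(q),0)$. It is *horizontal* if $K_q\bar q\cdot\omega=0$, that is, if the proportional torque does no work along it.

**Lemma 4.** *If $K_q$ is not scalar, the horizontal fields generate a Lie algebra of rank three at every $q\ne\pm1$.*

*Proof.* Use a right-handed eigenbasis of $K_q$, with eigenvalues $k_i$, and let $L_i$ be the field $\omega=e_i$. For cyclic $(i,j,l)$, Eq. (1) gives $[L_i,L_j]=L_l$ and $L_iq_j=-L_jq_i=q_l/2$. The one-form defined by $\eta(L_i)=k_iq_i$ therefore satisfies

$$(\eta\wedge d\eta)(L_1,L_2,L_3)=\tfrac12\sum_ik_i(\operatorname{tr}K_q-3k_i)\,q_i^2 .\tag{4}$$

This quadratic form is not identically zero.

The analytic fields $\omega=e_i\times K_q\bar q$ span $\ker\eta$ away from $\pm1$. By Nagano's theorem [17], a Lie algebra of analytic vector fields has an integral submanifold through every point. If the rank were two at some $q\ne\pm1$, a surface through $q$ would be tangent to $\ker\eta$, and (4) would vanish on it.

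This surface would be transverse to the meridians from $1$ to $-1$, since $\omega$ is parallel to $\bar q$ along them. By homogeneity, (4) would vanish on all meridians through the surface. These fill an open set, a contradiction. ∎

We use two standard identities, for vector fields $Y,Z$ and a function $c$:

$$c[Y,Z]=[cY,Z]+(Zc)Y,\qquad [Y,cZ]-[cY,Z]=(Yc)Z+(Zc)Y.\tag{5}$$

By the first, the Lie algebra generated by a $C^\infty$-module of vector fields is again a module. If it has full rank everywhere, it contains all compactly supported fields, and so it is dense.

**Lemma 5.** *Let $K_q$ be non-scalar. Let $O=\mathcal U\times\mathcal H$, where $\mathcal U$ is small and avoids $\pm1$, and $\mathcal H\subset\mathbb R^3$ is open.*

*(a) Every attitude field is reversible.*

*(b) If $K_r$ is also non-scalar and $\mathcal H$ lies in a half-space $\{n_0\cdot r>0\}$, every smooth field on $O$ is reversible.*

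*Proof.* Let $\mathcal R$ be the closed Lie algebra of reversible pose fields. The letters $a,c$ denote functions in $C^\infty(\mathcal U)$.

*Step 1: removing the normalization.* Let $\mathcal F$ be the set of $\phi\in C^\infty(O)$ such that $\phi X\in\mathcal R$ for every horizontal $X$. It is a closed $C^\infty(\mathcal U)$-module. It contains $1/N$ by Lemma 3.

For $\phi,\chi\in\mathcal F$, apply the second identity in (5) to $Y=a\phi X$ and $Z=\chi X$. This gives $\phi\chi\,a(Xc)X\in\mathcal R$. By local frames and a partition of unity, the fields $a(Xc)X$ span all compactly supported horizontal fields. Hence $\mathcal F$ is an algebra.

It contains all polynomials in $1/N$ without constant term. On compact sets these approximate both $1$ and $N$. Thus $1$, $N$ and $|r|^2$ belong to $\mathcal F$. In particular all horizontal fields are reversible, and Lemma 4 proves (a).

*Step 2: translational fields.* Let $\mathcal T$ be the closed module of fields $W=(0,\dot r(x))$ such that $cW\in\mathcal R$ for all $c$. It has three properties.

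- If $Y$ is an attitude field and $W=(0,\dot r(x))\in\mathcal R$, then $[Y,W]\in\mathcal T$. Indeed $c[Y,W]=[cY,W]$.
- If $\phi\in\mathcal F$ and $W\in\mathcal T$, then $\phi W\in\mathcal T$. Indeed (5), applied to $a\phi X$ and $W$, gives $a(Xc)\phi W\in\mathcal R$. The functions $a(Xc)$ span all compactly supported functions on $\mathcal U$.
- If $\phi\in\mathcal F$ and $W\in\mathcal T$, then the derivative $W\phi$ lies in $\mathcal F$. Indeed $(W\phi)X=[W,\phi X]+\phi[X,W]$.

*Step 3: linear fields.* Put $\tilde K(q)=RK_rR^\top$. By Lemma 3, $(0,N^{-1}b\times\tilde Kr)\in\mathcal R$. Let $Y_1,\dots,Y_k$ be infinitesimal rotations of $\bar q$ at fixed $q_4$. They annihilate $N$. The first two properties therefore give

$$\big(0,\ b\times(Y_1\cdots Y_k\tilde K)\,r\big)\in\mathcal T,\qquad k\ge1 .$$

We claim that at each $q\in\mathcal U$, the matrices $Y_1\cdots Y_k\tilde K$ span the traceless symmetric matrices. Otherwise some traceless symmetric $\Sigma\ne0$ is orthogonal to all of them. By analyticity, $\operatorname{tr}(\Sigma RK_rR^\top)$ is then constant on the sphere $q_4=\text{const}$ through $q$. On this sphere

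$$R=\cos\vartheta\,I+\sin\vartheta\,[n]+(1-\cos\vartheta)nn^\top,\qquad |n|=1,\quad\cos\vartheta\ne1 .$$

The trace is a polynomial in $n$ with leading part $(1-\cos\vartheta)^2(n\cdot\Sigma n)(n\cdot K_rn)$. It differs from a constant by a multiple of $|n|^2-1$, so $|n|^2$ divides this leading part. Since $|n|^2$ is irreducible, $\Sigma$ or $K_r$ is scalar. This contradiction proves the claim.

A partition of unity now gives $(0,[b]\Sigma r)\in\mathcal T$ for every constant traceless symmetric $\Sigma$. The span of the matrices $[b]\Sigma$ is invariant under conjugation by rotations. It contains the skew matrix $[e_3]\operatorname{diag}(1,1,-2)$ and the traceless symmetric matrix $[e_3]\operatorname{diag}(1,-1,0)$, both nonzero. Hence $(0,\Lambda r)\in\mathcal T$ for every traceless matrix $\Lambda$.

*Step 4: all fields.* Apply the third property to $\phi=|r|^2$. It shows that $\mathcal F$ contains every quadratic form in $r$. The map $(q,r)\mapsto(q,rr^\top)$ embeds $O$, so $\mathcal F=C^\infty(O)$ by the Weierstrass theorem.

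Thus $\mathcal R$ contains the $C^\infty(O)$-module generated by the horizontal fields and the fields $(0,\Lambda r)$. Its Lie algebra has rank six, by Lemma 4 and because $r\neq0$. This proves (b). ∎

### C. False lock result

The reflection $\sigma(q,r,\omega,v)=(q,-r,\omega,-v)$ maps solutions of (2)–(3) to solutions with the same reference. We can now prove the first main result.

**Theorem 1 (Main result 1: false lock).** *Let the body be non-planar and triaxial, let $k_d>0$, and let $K_q,K_r$ be symmetric positive definite with $K_q$ non-scalar. Let $z_\star=(q_\star,r_\star,0,0)$, where $q_\star$ is arbitrary. The position $r_\star$ is arbitrary if $K_r$ is non-scalar, and is zero otherwise. Let $\varepsilon>0$, and let $\mathbb P$ be an absolutely continuous probability measure on the initial states.*

*Then there is a smooth reference, periodic after some time $T_0$, with the following properties.*

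1. *For $t\ge T_0$, system (2)–(3) has an exponentially stable periodic solution $z_{\rm per}$ that stays within $\varepsilon$ of $z_\star$.*
2. *With probability greater than $1-\varepsilon$, the error converges exponentially to $z_{\rm per}$ or to $\sigma z_{\rm per}$.*

*The reference does not depend on the initial state, and each of its derivatives is bounded.*

*Proof.* Suppose first that $K_r$ is non-scalar. After moving $z_\star$ slightly, we may assume that its pose lies in the connected set $M_0=\{q\ne\pm1,\ r\ne0\}$.

*Step 1: constant maps.* Let $O$ be as in Lemma 5(b), and star-shaped about $x_0$ in some chart. The field $x_0-x$ is reversible, and its flow tends to the constant map $x_0$. So the constant map $(x,\xi)\mapsto(x_0,0)$ is attainable in every region over $O$.

*Step 2: gathering the initial states.* In the whole state space, Lemma 3 makes $\Psi_t(x,\xi)=(e^{t(p,0)}x,0)$ attainable. Along this flow $r$ is constant and $\dot q_4=\bar q\cdot K_q\bar q/(2N)$. Hence $q\to1$ unless $q=-1$.

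Take a small ball about $1$ in the chart $\bar q$, and remove one radius together with the center. The remaining set $\mathcal U$ is star-shaped and has full measure in the ball. Put $O_\pm=\mathcal U\times\{\pm r_1>0\}$.

Preimages under $\Psi_t$ of null sets of poses are null. For large $t$, the pose of $\Psi_t(z)$ therefore lies in $O_+\cup O_-$ with probability greater than $1-\varepsilon$. Since $\Psi_t$ commutes with $\sigma$, there is a compact set $\mathcal K$ that is mapped into $O_+\times\{0\}$ and satisfies $\mathbb P(\mathcal K\cup\sigma\mathcal K)>1-\varepsilon$.

*Step 3: transport.* Consider the poses $x\in M_0$ for which the constant map to $(x,0)$ is attainable on a neighborhood of $\mathcal K$. This set is nonempty, by Step 1 applied to $O_+$. Each point of $M_0$ has a convex product neighborhood covered by Lemma 5(b), in which all constant pose maps are attainable. The set is therefore open and closed in $M_0$, so it contains the pose of $z_\star$.

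*Step 4: locking.* Choose a region $\mathcal O$ about $z_\star$ of diameter less than $\varepsilon$, over such a convex neighborhood. Let $\mathcal B\subset\mathcal O$ be a closed coordinate ball centered at $z_\star$. By Step 1, some pulse has a transition map that sends $\mathcal B$ into itself with derivative of norm at most $1/2$. Its solutions from $\mathcal B$ stay in $\mathcal O$.

Repeat this pulse periodically. The contraction principle gives an exponentially stable periodic solution in $\mathcal O$ that attracts $\mathcal B$. By Step 3, an initial pulse sends $\mathcal K$ into $\mathcal B$. The reflection accounts for $\sigma\mathcal K$.

*The case of scalar $K_r$.* Use products $\mathcal U\times\mathcal H$ in which $\mathcal H$ is $\mathbb R^3$ or a ball about zero. The available flow of $(0,f)$ fixes $q$ and contracts $r$ exponentially to zero, together with its first derivatives. Lemma 5(a) then contracts a star-shaped $\mathcal U$ to a point. This gives Step 1 for $x_0=(q_0,0)$. Steps 2–4 follow as before, with $\mathcal U\times\mathbb R^3$ in place of $O_\pm$ and $(S^3\setminus\{\pm1\})\times\{0\}$ in place of $M_0$. ∎

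**Remark 1.** The symmetry $\sigma$ forces the sign ambiguity when $\mathbb P$ is symmetric. The probability cannot be raised to one when the density is positive near zero error, because Theorem 2 below gives a ball of convergence for each bounded reference.

## V. Robustness Analysis

In this section we determine how much of the stability estimate of [1] remains for unequal gains. The body need not be triaxial. Let $\mu_q$ and $\mu_r$ be the differences between the largest and smallest eigenvalues of $K_q$ and of $K_r$.

**Definition 2.** The *stability radius* $\rho_*(\delta)$ is the supremum of the $\rho$ such that $\|z(0)\|\le\rho$ implies $\|z(t)\|\to0$, for every reference with $\sup|\Omega|\le\delta$.

The upper bound rests on the following construction, in which $r=v=0$.

**Lemma 6.** *Let $q(s)$ be a smooth closed curve with angular velocity $w(s)$ with respect to $s$. Suppose that $p\cdot w>0$ everywhere on it. Then some smooth periodic reference admits a periodic solution that runs along the curve. On this solution, $\zeta=\sqrt{\omega\cdot J\omega}$ lies between the extreme values of*

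$$\zeta_0(s)=\frac{(p\cdot w)\sqrt{w\cdot Jw}}{k_d|w|^2}.$$

*Proof.* Put $n=w/\sqrt{w\cdot Jw}$ and $\omega=\zeta n$, and consider

$$\dot s=\frac{\zeta}{\sqrt{w\cdot Jw}},\qquad \dot\zeta=p\cdot n-k_d|n|^2\zeta=k_d|n|^2(\zeta_0-\zeta).\tag{6}$$

The interval $[\min\zeta_0,\max\zeta_0]$ is forward invariant, and $\dot s>0$ on it. The return map after one circuit thus has a fixed point, which gives a periodic solution of (6).

The second equation of (6) says that $\Delta=p-k_d\omega-\omega\times J\omega-J\dot\omega$ is orthogonal to $\omega$. Define

$$\Omega=RH^{-1}\frac{\omega\times\Delta}{|\omega|^2}.\tag{7}$$

Then $(HR^\top\Omega)\times\omega=\Delta$, so (3) holds. ∎

**Theorem 2 (Main result 2: stability radius).** *Fix a non-planar body, $k_d>0$, and $0<k_-<k_+$. There are constants $c,C>0$ such that, for all symmetric $K_q,K_r$ with eigenvalues in $[k_-,k_+]$ and all $\delta\ge0$,*

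$$\frac{c}{1+(\mu_q+\mu_r)\delta}\ \le\ \rho_*(\delta)\ \le\ \frac{C}{1+\mu_q\delta}.\tag{8}$$

*If $\|z(0)\|$ is at most the left side and $\sup|\Omega|\le\delta$, then*

$$\|z(t)\|\le Ce^{-ct/(1+\delta)^2}\|z(0)\|.$$

*If $\mu_q\delta\ge C$, the upper bound is witnessed by a periodic solution whose attitude error never vanishes.*

*Proof.* All constants below, including those implied by $\asymp$, depend only on $m,J,k_d,k_\pm$.

*Upper bound.* Suppose $\mu_q>0$. One of the two gaps in the spectrum of $K_q$ is at least $\mu_q/2$. We can therefore choose a right-handed eigenbasis and a sign $\varsigma$ such that $\varsigma(k_3-k_i)\ge\mu_q/2$ for $i=1,2$. For $0<\rho\le1$, take the loop

$$q=\frac{(g,1)}{\sqrt{1+|g|^2}},\qquad g(s)=\rho K_q^{-1/2}(\cos s,\ \sin s,\ \varsigma)^\top .$$

By (1), $w=2q_4^2(g'-g\times g')$. Hence $|w|\asymp\rho$ and $|w'|=O(\rho)$. Since $g\cdot K_qg$ is constant,

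$$p\cdot w=\frac{2q_4^3}{N}K_qg\cdot(g\times g')=\frac{2q_4^3\rho^3}{N\sqrt{\det K_q}}\,\varsigma\big(k_3-k_1\cos^2s-k_2\sin^2s\big)\asymp\mu_q\rho^3 .$$

Lemma 6 gives a periodic solution with $|\omega|\asymp\mu_q\rho^2$ and $\|z\|\asymp\rho$. By (6), $|\dot\omega|=O(\mu_q\rho^2+\mu_q^2\rho^3)$, so $|\Delta|=O(\rho)$. Equation (7) then gives

$$|\Omega|\le \frac{C_0}{\mu_q\rho}.$$

If $\mu_q\delta\ge C_0$, choose $\rho=C_0/(\mu_q\delta)$. In all other cases use $\rho_*\le2$, which follows from the equilibrium at $q=-1$.

*Lower bound.* Let $k_q$ and $k_r$ be the smallest eigenvalues of the two gains. Put $D_q=K_q/k_q-I$, $D_r=K_r/k_r-I$ and $\mu=\mu_q+\mu_r$. Write $e=(\bar q,r)$ and $u=(\omega,v)$. We correct the energy of [1] and, as there, use a cross term:

$$V=\ln N+\bar q\cdot D_q\bar q+\tfrac14r\cdot D_rr+\frac{\omega\cdot J\omega}{2k_q}+\frac{m|v|^2}{2k_r},\qquad W=\bar q\cdot J\omega+m\,r\cdot v .$$

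On a fixed small ball $\|z\|\le\rho_0$ we have $V\asymp\|z\|^2\asymp|e|^2+|u|^2$. Differentiation gives

$$\dot V=-\frac{k_d}{k_q}|\omega|^2-\frac{k_d}{k_r}|v|^2+D_q\bar q\cdot\Big[\Big(q_4-\frac1N\Big)\omega+\bar q\times\omega\Big]+\frac12v\cdot\Big(D_r-\frac{RD_rR^\top}{N}\Big)r .$$

The last two terms are $O(\mu|e|^2|u|)$. Also

$$\dot W=\bar q\cdot p+r\cdot f+O\big(|u|^2+(1+\delta)|e||u|\big).$$

By Young's inequality,

$$\dot V\le-c_1|u|^2+C_1\mu^2|e|^4,\qquad \dot W\le-c_1|e|^2+C_1(1+\delta)^2|u|^2 .$$

Take $\lambda=c_2/(1+\delta)^2$ with $c_2$ small. Then $V+\lambda W\asymp\|z\|^2$. Its derivative is at most $-c_3\lambda\|z\|^2$ wherever $\|z\|\le\rho_0$ and $\mu(1+\delta)\|z\|\le c_4$.

Since $\mu\le2k_+$, this set contains an invariant sublevel set of $V+\lambda W$, which in turn contains the ball of radius $c/(1+\mu\delta)$. The comparison lemma gives the exponential estimate, and hence the lower bound. ∎

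## VI. Constraints on the Proportional Term

The factor $1/N$ in [1] changes the proportional term without destroying convergence, whereas unequal axis gains destroy it. This section identifies the property that separates the two cases.

Consider the attitude equations in (3) with $p=-K(q)\bar q$, where $K(q)$ is smooth, symmetric and positive definite on $S^3$. The *work form* is the one-form $\eta(\dot q)=p\cdot\omega$.

**Theorem 3 (Main result 3: integrability).**

*(a) Suppose that the body is non-planar and triaxial, and that $\eta\wedge d\eta\ne0$ at $q_\star$. Then, for every $k_d>0$ and every neighborhood of $(q_\star,0)$, some smooth periodic reference has an exponentially stable periodic error in that neighborhood. In particular, tracking fails from an open set of initial states.*

*(b) Suppose that $\eta\wedge d\eta\equiv0$. Then there is $k_*$, depending only on $K$ and $J$, with the following property. For $k_d\ge k_*$ and every bounded reference, every solution converges to $(1,0)$ or $(-1,0)$.*

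*Proof.* (a) Append the translational equations with $f=-r$. They do not affect the attitude. Take a small convex neighborhood of $q_\star$ on which $\eta\wedge d\eta\neq0$. By Lemma 3, all attitude fields in $\ker\eta$ are reversible there. They and their brackets have rank three, so all attitude fields are reversible. As in the last case of Theorem 1, the constant map to $(q_\star,0,0,0)$ is attainable, and Step 4 applies. Finally, $q_\star\ne\pm1$ because $\eta$ vanishes at these two points.

(b) We first construct an integrating factor. Write $q=(n\sin\theta,\cos\theta)$ with $(n,\theta)\in S^2\times[0,\pi]$. By (1), $\eta=-2(n\cdot Kn)\sin\theta\;\eta_0$, where

$$\eta_0=d\theta+\sin\theta\,\frac{Kn\cdot(\cos\theta\,dn-\sin\theta\,n\times dn)}{n\cdot Kn}.$$

The form $\eta_0$ is smooth and integrable. Its kernel is transverse to the fibers of $S^2\times[0,\pi]\to S^2$ and tangent to the boundary. It is thus a flat connection with compact fiber.

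Since $S^2$ is simply connected, parallel transport to one fixed fiber defines a smooth function $\Theta(n,\theta)$. Each $\Theta(n,\cdot)$ is an increasing diffeomorphism of $[0,\pi]$, and $d\Theta=\Theta_\theta\,\eta_0$. Therefore $U=1-\cos\Theta$ satisfies

$$dU=-\nu\eta,\qquad \nu=\frac{\Theta_\theta\sin\Theta}{2(n\cdot Kn)\sin\theta}.$$

The function $\nu$ is smooth and positive on the compact set $S^2\times[0,\pi]$, and $U$ is $C^1$ on $S^3$.

We next show that $\nu$ is Lipschitz on $S^3$. Symmetry of $K(\pm1)$ gives $d\eta=0$ at $\pm1$, so both $\eta$ and $d\eta$ are $O(\sin\theta)$. For a unit tangent vector $X$ of $S^3$, the equation $d(\nu\eta)=0$ gives

$$d\nu(X)\,\eta(\partial_\theta)=\nu_\theta\,\eta(X)+\nu\,d\eta(\partial_\theta,X).$$

Since $|\eta(\partial_\theta)|\asymp\sin\theta$, the differential $d\nu$ is bounded away from the poles by a uniform constant. Hence $\nu$ extends to a positive Lipschitz function on $S^3$.

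Along a solution, $V=U+\frac12\nu\,\omega\cdot J\omega$ is absolutely continuous, and almost everywhere

$$\dot V=-\nu k_d|\omega|^2+\tfrac12\dot\nu\,\omega\cdot J\omega\le-\big(k_d\min\nu-C|\omega|\big)|\omega|^2 .$$

The balance $\frac{d}{dt}\frac12\omega\cdot J\omega=p\cdot\omega-k_d|\omega|^2$ gives $\limsup|\omega|\le C'/k_d$. Both $C$ and $C'$ depend only on $K$ and $J$.

If $k_d^2\min\nu>CC'$, then eventually $\dot V\le-c|\omega|^2$ for some $c>0$. So $\omega$ is square integrable. For bounded $\Omega$, Barbalat's lemma gives $\omega\to0$. Integrating (3) over unit intervals gives $p\to0$, and hence $q\to1$ or $q\to-1$. ∎

**Remark 2.** At $r=0$, the law of [1] has $\eta=-k_p\,d\ln N$, and the law of [3] has $\eta=-k_p\,dN$. Multiplication by a positive function does not affect integrability. By (4), a non-scalar gain matrix destroys integrability for both laws.

## VII. Results

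In this section we apply Lemma 6 to the Apollo example of [1]. There $k_p=k_d=100$ in SI units, and

$$J=\begin{bmatrix}49248.7&2862.1&-370.1\\2862.1&108514.2&-3075.0\\-370.1&-3075.0&110771.7\end{bmatrix}\ \mathrm{kg\,m^2}.$$

Gershgorin's theorem places the principal moments in $[46000,114500]$. Consequently $H\succeq39500\,I$.

Raise the torque gain on the third body axis by 10%, so that $K_q=100\operatorname{diag}(1,1,1.1)$. Consider the loop

$$q(s)=\Big(\tfrac12\cos s,\ \tfrac12\sin s,\ \tfrac12,\ \tfrac1{\sqrt2}\Big).$$

Every point of it is an attitude error of $90^\circ$. Direct calculation gives

$$N=3-\sqrt2,\qquad|w|=1,\qquad|w'|=\tfrac{\sqrt3}{2},\qquad|p|<47,\qquad \omega_0:=\frac{p\cdot w}{k_d}=\frac{0.1}{4N}.$$

By Lemma 6, the periodic solution has $\dot s/\omega_0\in[1/1.58,\,1.58]$. Hence $0.0099\le\dot s\le0.025$.

The component of $Jw$ orthogonal to $w$ is at most half the spread of the principal moments, so it is at most $34250$. The energy balance reads

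$$(w\cdot Jw)\ddot s+(w'\cdot Jw)\dot s^2=k_d(\omega_0-\dot s),$$

and it gives $|\ddot s|/\dot s<0.018$. Since $\Delta$ is orthogonal to $w$, we may project each of its terms onto $w^\perp$. Equation (7) yields

$$|\Omega|\le\frac{1}{39500}\Big[\frac{47}{0.0099}+0.025\Big(34250+114500\,\frac{\sqrt3}{2}\Big)+0.018\cdot34250\Big]<0.23\ \text{rad/s}.$$

Under this smooth periodic reference, the perturbed controller has a solution whose attitude error is exactly $90^\circ$ for all time. With the original gains and the same reference, every solution converges to the correct pose.

## VIII. Conclusions

For non-planar bodies, the freedom to choose any gains and any bounded reference in the controller of [1] does not extend to any non-scalar proportional torque gain. For a triaxial body with non-scalar torque and force gains, the reference can select the limiting pose error to any accuracy, up to the sign of the position, for nearly all initial states. Exponential stability survives on a ball. When the two gain spreads are comparable, the best radius has order $1/(1+\mu\delta)$. For attitude control of a triaxial body with large damping, integrability of the work form is the exact condition for tracking all bounded references. It remains open whether Theorem 1 holds for bodies with repeated principal moments, and whether attracting false locks already occur at reference speeds of order $1/\mu$.
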